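# One Rate, Many Curvatures: The Noise Law Determines How Much Cooldown Helps SGD, and Whether Any Schedule Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient-proportional noise, SGD on one quadratic coordinate is fastest at a constant learning rate. Singh, Mishra and Raut (2026) build on this to argue that SGD, unlike normalized methods, needs no cooldown. We determine what a schedule is worth in their model when several curvatures share one rate.

At relative noise level $\sigma$ and condition number $\kappa$, the best schedule reduces the mean loss by a factor $\varepsilon$ in $\Theta\big((1+\sigma^2)\kappa^{1/\beta}\log(1/\varepsilon)\big)$ steps, with universal constants, where $\beta=2-\frac2\pi\arctan\sigma$. A power-law cooldown attains this, so the constant rate is polynomially suboptimal at every noise level. In high dimension, no adaptive scalar step size does better.

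Almost-sure convergence has its own exponent, which we obtain from a one-line equation in the noise law. It equals the noiseless Chebyshev exponent exactly when the noise never flips the sign of the gradient.

For noise of tail index $\alpha<1$, constant rates diverge on ill-conditioned problems. A schedule restores geometric convergence below a critical noise level, and none does above it. The critical level is positive if and only if $\alpha>\frac12$.

## 1 Introduction

Learning-rate decay is usually justified by a noise floor: a constant step leaves the iterate fluctuating around the minimizer. When the noise is proportional to the gradient, SGD has no floor and this justification disappears. Singh, Mishra and Raut (2026) turn the observation into a classification. Under multiplicative noise, normalized methods need cooldown, while SGD is best run at a constant rate.

Their optimality proof concerns one coordinate. They point out that for an anisotropic quadratic the claim rests on simulations of warmup–stable–decay (WSD) schedules with linear cooldown. The general answer is not evident. Without noise, long Chebyshev steps reduce the iteration count from $\kappa$ to $\sqrt\kappa$ (Young, 1953), but they rely on each step cancelling one curvature exactly. Multiplicative noise prevents exact cancellation.

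We find how much of this speedup survives, with matching upper and lower bounds. Our contributions are the following.

- **Cooldown accelerates SGD at every noise level.** A nonincreasing power-law schedule replaces $\kappa$ by $\kappa^{1/\beta}$, where $\beta=2-\frac2\pi\arctan\sigma$ (Prop. 1). When the noise is as large as the gradient, this is $\kappa^{2/3}$.
- **The speedup is optimal.** One quadratic forces the same complexity on every schedule, up to a universal constant. A replicated version does so for every adaptive scalar rule, including normalized SGD and exact line search (Prop. 2).
- **Typical runs have their own exponent.** If the gradient is multiplied by $W=1+\sigma Z$, the best almost-sure rate is $\Theta(\kappa^{-\rho})$, where $\rho$ is the first root of
$$\mathbb E W_-^\rho+\cos(\pi\rho)\,\mathbb E W_+^\rho=0,$$
provided that root is simple. This holds over all separable smooth strongly convex objectives (Prop. 3).
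- **Heavy tails have a critical index $\frac12$.** For tail index below $1$, SGD on ill-conditioned problems either needs a schedule in order to converge or fails under every schedule. We locate the boundary (Prop. 4).

## 2 Setup and Noise Model

Unless stated otherwise, $f(x)=\frac12\sum_i\lambda_ix_i^2$ with $\lambda_i\in[1/\kappa,1]$. SGD iterates $x_{t+1}=x_t-\eta_t\hat g_t$ with $\eta_t\ge0$. We use the multiplicative model of Singh et al.,
$$\hat g_{t,i}=\partial_if(x_t)+\sigma\,|\partial_if(x_t)|\,Z_{t,i},\qquad \sigma>0,$$
with the $Z_{t,i}$ independent copies of a symmetric variable $Z$.

By symmetry, $\hat g_{t,i}=W_{t,i}\,\partial_if(x_t)$, where the $W_{t,i}$ are independent copies of $W=1+\sigma Z$, each independent of the past. Hence
$$x_{T,i}=x_{0,i}\prod_{t<T}(1-\eta_t\lambda_iW_{t,i}).\tag{1}$$

A *schedule* is a deterministic sequence $(\eta_t)$, and a *cooldown* is a nonincreasing schedule. A *predictable* rule chooses $\eta_t$ from the history before $\hat g_t$ is drawn. An *adaptive* rule may also use $\hat g_t$. Both kinds of rule may know $f$.

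Sections 3 and 4 assume $\mathbb EZ^2=1$. Then $\mathbb Ex_{T,i}^2=P(\lambda_i)x_{0,i}^2$ for every schedule, where
$$P(\lambda)=\prod_{t<T}r(\eta_t\lambda),\qquad r(u)=(1-u)^2+\sigma^2u^2 .$$
We encode the noise level as an angle:
$$\theta=\arctan\sigma,\qquad c=\cos\theta=(1+\sigma^2)^{-1/2},\qquad \beta=2-\frac{2\theta}{\pi},\qquad b=\frac1\beta .$$
Thus $\frac12<b<1$ and $b(\pi-\theta)=\pi/2$. Moreover $\log r(u)=h(u/c)$, where
$$h(v)=\log(1-2cv+v^2)=2\log|1-ve^{i\theta}|.$$

Every exponent in this paper comes from one classical integral.

**Lemma 1 (Mellin transform).** For $0<s<1$ and $0\le\vartheta\le\pi$,
$$\int_0^\infty\log|1-ve^{i\vartheta}|\;v^{-1-s}\,dv=\frac{\pi\cos\big(s(\pi-\vartheta)\big)}{s\sin\pi s}.$$
In particular, $\int_0^\infty h(v)v^{-1-b}\,dv=0$.

*Proof.* For $z>0$, integration by parts and Euler's integral give $\int_0^\infty\log(1+zv)v^{-1-s}dv=\pi z^s/(s\sin\pi s)$. Continue analytically to $z=e^{i(\pi-\vartheta)}$ with $\vartheta>0$ and take real parts. The case $\vartheta=0$ follows by dominated convergence, since $|1-v|\le|1-ve^{i\vartheta}|\le1+v$. ∎

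## 3 Cooldown Accelerates SGD under Multiplicative Noise

**Proposition 1 (Power-law cooldown).** Let $n\ge4$. Take the steps
$$c\,(n/k)^\beta,\qquad k=3,4,\dots,n,$$
followed by $\lceil 6n/c^2\rceil$ steps of size $c^2=1/(1+\sigma^2)$. This cooldown has at most $7(1+\sigma^2)n$ steps, and for every $\lambda\in(0,1]$,
$$P(\lambda)\le10^6\min\{1,(\lambda n^\beta)^{-2}\}.$$

*Proof.* Put $y=n\lambda^b$ and $F(\tau)=h((y/\tau)^\beta)$. The claim is $P(\lambda)\le10^6\min\{1,y^{-2\beta}\}$. Each step of size $c^2$ contributes $h(c\lambda)\le-c^2\lambda$ to $\log P(\lambda)$, so
$$\log P(\lambda)\le\sum_{k=3}^nF(k)-6n\lambda.\tag{2}$$

If $y\le4$, then $h(v)\le v^2$ bounds the sum by $(4/3)^4+16\sum_{k\ge4}k^{-2}<8$. This suffices, because $e^8<10^6/4^4$.

Now let $y>4$. The function $F$ decreases up to $\tau_*=yc^{-b}$ and increases afterwards. Put $j=\min\{\lfloor\tau_*\rfloor,n\}$. Then $F(k)\le\int_{k-1}^kF$ for $3\le k\le j$, and $F(k)\le\int_k^{k+1}F$ for $j<k\le n$. Lemma 1 gives $\int_0^\infty F=0$, so
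$$\sum_{k=3}^nF(k)\le-\int_0^2F-\int_j^{j+1}F-\int_{n+1}^\infty F.\tag{3}$$
We bound the three integrals from below.

For $\tau\le2$, the argument $v=(y/\tau)^\beta$ is at least $(y/2)^\beta\ge2$. Hence $h(v)\ge2\log|1-v|\ge2\log(v/2)$, and
$$\int_0^2F\ge4\beta\log y-12\log2 .$$

For every $\tau>0$, we have $|1-(y/\tau)^\beta|\ge|1-y/\tau|\ge\min\{1,|\tau-y|\}/(2y)$. Hence
$$\int_j^{j+1}F\ge-2\log(2y)-4 .$$

For $\tau>n$, we have $v=\lambda(n/\tau)^\beta<1$ and
$$-h(v)\le-2\log(1-cv)\le2c\lambda\sum_{l\ge1}\frac{(n/\tau)^{l\beta}}{l}.$$
Since $\beta-1=\frac2\pi\arcsin c\ge2c/\pi$, integration gives
$$-\int_{n+1}^\infty F\le2c\lambda n\sum_{l\ge1}\frac1{l(l\beta-1)}\le2c\lambda n\Big(\frac1{\beta-1}+1\Big)\le6n\lambda .$$

Substituting into (3) and (2) yields $\log P(\lambda)\le-(4\beta-2)\log y+14\log2+4$. Finally, $4\beta-2\ge2\beta$ and $2^{14}e^4<10^6$. ∎

**Remark 1 (Why linear WSD misses the gain).** A constant rate needs $\eta<2c^2$ to contract the curvature $1$. Then $r(\eta/\kappa)\ge1-4c^2/\kappa$, so halving the loss takes $\Omega((1+\sigma^2)\kappa)$ steps.

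In a linear WSD schedule with peak $\eta$, at least half the steps are at least $\eta/2$. Since $r(u)\ge\max\{\sin^2\theta,\sigma^2u^2\}$, the condition $P(1)<1$ forces $\eta\le2/(\sigma\sin\theta)$. Also $P(1/\kappa)\ge1-2\eta T/\kappa$. At fixed $\sigma$, every member of the family swept by Singh et al. therefore needs $\Omega(\kappa)$ steps.

**Mechanism.** A step of size $\eta$ contracts the curvatures below $2c^2/\eta$ and expands those above. The expansion costs only logarithmically in $\log P$, so many short steps can pay for a few long ones. Lemma 1 identifies the break-even mixture: the fraction of steps longer than $\eta$ must fall like $\eta^{-1/\beta}$.

## 4 No Scalar Step Size Does Better

For the lower bound we construct a distribution of curvatures on which no single step makes much progress.

**Lemma 2 (A hard spectrum).** For $\kappa\ge4$ there are finitely many $\lambda_i\in[1/\kappa,1]$ and weights $w_i>0$ summing to $1$ such that
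$$\sum_iw_i\,h(v\lambda_i)\ge-32\,c^2\kappa^{-b}\qquad\text{for all }v\ge0 .$$

*Proof.* Let $\mu=1/\kappa$ and $\Lambda=\mu+(1-\mu)B$, where $B\sim\mathrm{Beta}(1-b,b)$. The moments of $B$ give $\mathbb E(1-zB)^{-1}=(1-z)^{b-1}$ near $z=0$. Substitution and analytic continuation then give
$$\mathbb E\frac1{1-z\Lambda}=(1-\mu z)^{-b}(1-z)^{b-1},\qquad z\in\mathbb C\setminus[1,\infty).\tag{4}$$
Letting $z\to-\infty$ shows that $\mathbb E\Lambda^{-1}=\kappa^b$. Thus the measure $\nu_0(d\lambda)=\lambda^{-1}\mathbb P(\Lambda\in d\lambda)$ has mass $\kappa^b$. Put $U(v)=\int h(v\lambda)\,\nu_0(d\lambda)$.

Write $z=ve^{i\theta}$ and $\omega(v)=-\arg(1-z)$. The function $\omega$ increases from $0$ to $\pi-\theta$. The angles of the triangle with vertices $0,1,z$ give $\omega(v)+\omega(1/v)=\pi-\theta$. Define
$$a_0(v)=\theta+(1-b)\omega(v)\in[\theta,\tfrac\pi2),\qquad a(v)=a_0(v)+b\,\omega(\mu v)\in[a_0(v),\pi).$$
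By (4),
$$-U'(v)=2\,|1-\mu z|^{-b}\,|1-z|^{b-1}\cos a(v).$$

If $v\ge\mu^{-1/2}$, then $b\,\omega(\mu v)\ge(1-b)\omega(1/v)$, so $a(v)\ge\pi/2$ and $U'(v)\ge0$. If $v<\mu^{-1/2}$, then $|1-\mu z|\ge\frac12$. In both cases,
$$-U'(v)\le2^{1+b}|1-z|^{b-1}\cos a_0(v)=-\frac{2^{1+b}}b\,\frac{d}{dv}\operatorname{Re}(1-z)^b.\tag{5}$$
Since $U(0)=0$ and $\operatorname{Re}(1-z)^b\ge0$, we obtain $U\ge-2^{1+b}/b\ge-6$.

If $\sigma\le1$, this says $U\ge-12c^2$, and we keep $\nu_0$ unchanged.

If $\sigma>1$, then $|1-z|\ge\sin\theta\ge2^{-1/2}$ and $\cos a_0\le c$, so (5) also gives $U(v)\ge-4cv$. Add an atom of mass $9$ at $\lambda=1$, which replaces $U$ by $U+9h$.

- For $v\le4c$, we have $U+9h\ge-16c^2+9\log(1-c^2)\ge-30c^2$.
- For $v\ge4c$, we have $9h(v)\ge9\log(1+v^2/2)\ge\min\{v^2,6\}\ge-U(v)$.

For either range of $\sigma$, normalizing gives a probability measure that integrates $h(v\,\cdot)$ to at least $-30c^2\kappa^{-b}$. Finally, $|vh'(v)|\le2/\sin\theta$. Rounding $\lambda$ to a fine logarithmic grid therefore changes the integral arbitrarily little, uniformly in $v$. ∎

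**Proposition 2 (Lower bound).** Let $\kappa\ge4$ and $\gamma=32/\big((1+\sigma^2)\kappa^{1/\beta}\big)$.

(i) *(Schedules.)* There are a quadratic and an initial point, depending only on $\sigma$ and $\kappa$, such that $\mathbb Ef(x_T)\ge e^{-\gamma T}f(x_0)$ for every schedule and every $T$.

(ii) *(Adaptive rules.)* For every $T$ and $\delta>0$, there are a quadratic and an initial point on which every adaptive rule has $f(x_T)\ge\frac12e^{-\gamma T}f(x_0)$ with probability at least $1-\delta$.

*Proof.* (i) Use the spectrum of Lemma 2 and choose $\frac12\lambda_ix_{0,i}^2=w_i$. Then $f(x_0)=1$ and $\mathbb Ef(x_T)=\sum_iw_iP(\lambda_i)$. By Jensen's inequality, every sequence of steps satisfies
$$\sum_iw_iP(\lambda_i)\ge\exp\Big(\sum_{t<T}\sum_iw_i\,h(\eta_t\lambda_i/c)\Big)\ge e^{-\gamma T}.\tag{6}$$

(ii) Replace coordinate $i$ by $N$ copies $(i,j)$, each with initial loss $w_i/N$. Write $W_{t,ij}=1+\sigma Y_{t,ij}$. Under any adaptive rule, the $Y_{t,ij}$ are independent copies of $Z$. The product in (1) equals $\langle u_i,y_{ij}\rangle$, where
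$$u_i=\bigotimes_{t<T}(1-\eta_t\lambda_i,\,-\sigma\eta_t\lambda_i),\qquad y_{ij}=\bigotimes_{t<T}(1,\,Y_{t,ij}).$$
Here $\|u_i\|^2=P(\lambda_i)$, and $\mathbb E\,y_{ij}y_{ij}^\top$ is the identity on $\mathbb R^{2^T}$.

By the law of large numbers, for large $N$ we have $\frac1N\sum_jy_{ij}y_{ij}^\top\succeq\frac12I$ for all $i$, with probability at least $1-\delta$. On that event $f(x_T)\ge\frac12\sum_iw_iP(\lambda_i)$, whichever steps were chosen. Now apply (6). ∎

Normalized SGD is the adaptive rule that divides a prescribed rate by $\|\hat g_t\|$, so part (ii) covers it.

**Corollary 1 (Minimax rates).** The following hold with constants independent of $\sigma$, and cooldowns attain both.

(i) For $\kappa\ge4$ and $\varepsilon\le\frac12$, the shortest schedule guaranteeing $\mathbb Ef(x_T)\le\varepsilon f(x_0)$ for all spectra in $[1/\kappa,1]$ has length
$$\Theta\big((1+\sigma^2)\,\kappa^{1/\beta}\log(1/\varepsilon)\big).$$

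(ii) For $T\ge1+\sigma^2$, over all spectra in $(0,1]$,
$$\inf_{(\eta_t)}\ \sup_{f,\,x_0}\ \frac{\mathbb Ef(x_T)}{\|x_0\|^2}=\Theta\Big(\Big(\frac{1+\sigma^2}{T}\Big)^{\beta}\Big).$$

*Proof.* (i) With $n=\lceil2000\kappa^b\rceil$, Proposition 1 gives $P\le\frac14$ on $[1/\kappa,1]$. Repeat each step $\lceil\log_4(1/\varepsilon)\rceil$ times. Proposition 2(i) gives the lower bound.

(ii) Proposition 1 gives $\lambda P(\lambda)\le10^6n^{-\beta}$. Take $n=\lfloor c^2T/7\rfloor$ and pad with zero steps. If $n<4$, the zero schedule suffices. For the lower bound, apply Proposition 2(i) with $\kappa=4(c^2T)^\beta$. Then $\gamma T\le16$ and $f(x_0)\ge\|x_0\|^2/(2\kappa)$. ∎

**Remark 2 (Order of the steps).** The final mean loss does not depend on the order of the steps. In decreasing order, intermediate losses can be very large. In increasing order, each coordinate meets all its contracting factors first, so its mean square stays below $\max\{1,P(\lambda)\}$ times its initial value.

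**Remark 3 (Momentum).** Without noise, step sizes and momentum both reach $\sqrt\kappa$ on quadratics. With noise, a momentum method still needs only $O((1+\sigma^2)\sqrt\kappa\log(1/\varepsilon))$ steps (Gupta et al., 2024). Corollary 1 separates the two polynomially for every $\sigma>0$.

## 5 Typical Runs Depend on the Whole Noise Law

The mean loss sees only the variance of $Z$ and can be dominated by rare runs. We now study almost-sure rates. We drop the variance assumption and suppose instead that $Z$ has a density $q$ with
$$q(z)\le C(1+|z|)^{-1-\alpha}\qquad\text{for some }\alpha\in(0,1].\tag{7}$$
Gaussian, uniform and Cauchy noise satisfy (7) with $\alpha=1$. We say that $Z$ has *tail index* $\alpha$ if, in addition, $|z|^{1+\alpha}q(z)$ tends to a positive limit as $|z|\to\infty$.

From here on, constants may depend on $q$, $\sigma$ and the chosen exponents. They do not depend on $\kappa$ or the dimension. With $W_\pm=\max\{\pm W,0\}$, define
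$$\phi(u)=\mathbb E\log|1-uW|,\qquad m(s)=\mathbb EW_-^s+\cos(\pi s)\,\mathbb EW_+^s .$$
Fubini's theorem and Lemma 1, with $\vartheta\in\{0,\pi\}$, give
$$M(s):=\int_0^\infty\phi(u)\,u^{-1-s}\,du=\frac{\pi\,m(s)}{s\sin\pi s},\qquad0<s<\alpha.\tag{8}$$
The function $m$ is real-analytic on $(0,\alpha)$ and positive for $s<\frac12$.

**Lemma 3 (One-step estimates).** Assume (7).

(a) For each $a\in(0,\alpha)$, we have $|\phi(u)|\le Cu^a$ for all $u>0$.

(b) The function $\Phi(y)=\phi(e^y)$ is uniformly continuous, and $\Phi(y)=y_++O(1)$.

(c) $\operatorname{Var}\log|1-uW|\le C\min\{1,u^\alpha\}$.

(d) If $Z$ has tail index $\alpha<1$, then $\phi(u)/u^\alpha$ has a positive limit as $u\downarrow0$.

The proof is in Appendix A.

Call $f(x)=\sum_if_i(x_i)$ *$\kappa$-separable* if $f_i'(0)=0$ and $f_i'(x)/x\in[1/\kappa,1]$ for $x\ne0$. Up to translation, this includes every separable, $1$-smooth, $1/\kappa$-strongly convex function.

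**Proposition 3 (The almost-sure exponent).** Assume (7), and let $0<s<\alpha$ and $\kappa\ge1$.

(i) *(Construction.)* Suppose $m(s)\le0$ and $m(s')<0$ for some $s'\in[s,\alpha)$. There is a law $\Pi$ such that i.i.d. steps from $\Pi$ give, on every $\kappa$-separable objective,
$$\limsup_{T\to\infty}\tfrac1T\log\|x_T\|\le-c_0\kappa^{-s}\quad\text{almost surely},$$
where $c_0>0$.

(ii) *(Lower bound.)* Suppose $m>0$ on $(0,s)$, and either $m(s)>0$ or $m'(s)<0$. There are a quadratic and an initial point on which every predictable rule has
$$\liminf_{T\to\infty}\tfrac1T\log\|x_T\|\ge-C\kappa^{-s}\quad\text{almost surely}.$$

In particular, if $m$ has a first zero $\rho\in(0,\alpha)$ and that zero is simple, the optimal rate is $\Theta(\kappa^{-\rho})$.

Part (ii) needs a counterpart of Lemma 2 for general noise laws. It is proved in Appendix B, together with a variant used in Section 6.

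**Lemma 4 (Hard spectra for general noise).**

(i) Under the hypotheses of Proposition 3(ii), some probability measure $\nu$ on $[1/\kappa,1]$ satisfies $\int\phi(\eta\lambda)\,\nu(d\lambda)\ge-C\kappa^{-s}$ for all $\eta\ge0$.

(ii) Suppose $Z$ has tail index $\alpha<1$ and $m>0$ on $(0,\alpha)$. Then for some finite $\kappa_0$, a probability measure $\nu$ on $[1/\kappa_0,1]$ satisfies $\int\phi(\eta\lambda)\,\nu(d\lambda)>0$ for all $\eta>0$.

We also use the martingale strong law (Williams, 1991, §§12.13–12.14). It states that, almost surely, a square-integrable martingale $X_t$ converges on $\{\langle X\rangle_\infty<\infty\}$ and is $o(\langle X\rangle_t)$ on the complement.

*Proof of Proposition 3.* (i) Choose $K\ge1$ with $\phi\ge1$ on $[K,\infty)$, and choose $a\in(s',\alpha)$. For $\tau\in\{s,s'\}$, $\lambda\in[1/\kappa,1]$ and $0<\eta_*<1$, equation (8) and Lemma 3(a) give
$$\int_{\eta_*}^{K\kappa}\phi(\eta\lambda)\,\eta^{-1-\tau}d\eta\le\lambda^\tau M(\tau)+C\eta_*^{a-\tau}\lambda^a-(K\kappa)^{-\tau}.$$
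Fix $\eta_*$ so small that $C(\eta_*^{a-s}+\eta_*^{a-s'})\le|M(s')|$. Since $\lambda^a\le\lambda^{s'}$, the two integrals then sum to at most $-(K\kappa)^{-s}$.

Let $\Pi$ have density proportional to $\eta^{-1-s}+\eta^{-1-s'}$ on $[\eta_*,K\kappa]$. Its normalizing mass is bounded independently of $\kappa$, so
$$\int\phi(\eta\lambda)\,\Pi(d\eta)\le-c_0\kappa^{-s}\qquad\text{for all }\lambda\in[1/\kappa,1].\tag{9}$$

We pass to separable objectives by the argument of Altschuler and Parrilo (2024). The ratio $\lambda_{t,i}=f_i'(x_{t,i})/x_{t,i}$ is determined before $\eta_t$ and $W_{t,i}$ are drawn. By (9), the increments of $\log|x_{t,i}|$ have conditional mean at most $-c_0\kappa^{-s}$. By Lemma 3, their conditional variances are bounded in $t$. Apply the strong law to each nonzero coordinate.

(ii) By uniform continuity of $\Phi$, we may round the measure of Lemma 4(i) to finitely many atoms $\lambda_i$, with weights $w_i$, at a cost of at most $\kappa^{-s}$. Take these curvatures and $x_0=\mathbf 1$, and put
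$$G_t=\sum_iw_i\log|x_{t,i}|\le\log\|x_t\|.\tag{10}$$
Under any predictable rule, the increments of $G_t$ have conditional mean at least $-C\kappa^{-s}$. Their conditional variances are bounded, by Lemma 3(c). The strong law finishes the proof. ∎

**Remark 4 (A deterministic cooldown).** On quadratics, randomization is unnecessary. Let $\eta_t$ be the upper $t/T$-quantile of $\Pi$. Then $\frac1T\sum_t\phi(\eta_t\lambda)$ is a Riemann sum for the integral in (9). Lemma 3(c) and Chebyshev's inequality give the same rate in probability as $T\to\infty$.

**Remark 5 (Degenerate zeros).** Whenever $m$ changes sign at its first zero $\rho$, Proposition 3 gives the rate $\kappa^{-\rho+o(1)}$, even if the zero is not simple. A first zero without a sign change occurs for at most countably many $\sigma$. To see this, note that $m(s)$ has the sign of
$$Q_\sigma(s)+\cos\pi s,\qquad Q_\sigma(s)=\frac{\mathbb E(Z-1/\sigma)_+^s}{\mathbb E(Z+1/\sigma)_+^s},\tag{11}$$
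and that $Q_\sigma(s)$ increases strictly with $\sigma$ wherever it is positive. The open intervals between the first zero and $\inf(\{s:m(s)<0\}\cup\{\alpha\})$ are therefore disjoint for distinct $\sigma$.

Singh et al. describe signSGD through the sign reliability $p=\mathbb P(W>0)$. The same quantity limits what a schedule can do for SGD.

**Corollary 2 (Sign reliability).** Assume (7) with $\alpha>\frac12$.

(i) If $p=1$, the optimal almost-sure rate is $\Theta(\kappa^{-1/2})$. If $p<1$, it is $O(\kappa^{-s})$ for some $s>\frac12$.

(ii) For standard Cauchy $Z$, the optimal rate is $\Theta(\kappa^{-1/(2p)})$.

*Proof.* (i) If $p=1$, then $m(s)=\cos(\pi s)\,\mathbb EW^s$ has a simple first zero at $\frac12$. Otherwise $m(\frac12)=\mathbb EW_-^{1/2}>0$, and Proposition 3(ii) applies with some $s>\frac12$.

(ii) The Poisson formula gives $\phi(u)=\log|1-u+i\sigma u|=\frac12h(u/c)$. By Lemma 1, the first zero is $1/\beta$, and it is simple. Finally, $p=1-\theta/\pi=\beta/2$. ∎

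When $p=1$ or $Z$ is Cauchy, $\phi(u)\sim-u$ near zero and $\phi>0$ for large $u$. The best constant step therefore achieves only the rate $\Theta(1/\kappa)$.

## 6 Heavy-Tailed Noise

Singh et al. observe that SGD can converge almost surely when the variance is infinite. Below tail index $1$ a further obstacle appears: by Lemma 3(d), very small steps move the iterate away from the minimizer. A step that suits the sharpest coordinate is very small for the flattest one.

**Proposition 4 (Critical tail index).** Let $Z$ have tail index $\alpha<1$, and put
$$\sigma_c=\sup\{\sigma>0:\ m(s)<0\text{ for some }s\in(0,\alpha)\},\qquad\sup\emptyset=0 .$$
Then $\sigma_c$ is finite, and $\sigma_c>0$ if and only if $\alpha>\frac12$. Moreover:

(i) *(Constant rates fail.)* For every $\sigma$ and all large $\kappa$, take curvatures $1$ and $1/\kappa$ and $x_0=(1,1)$. Every constant rate $\eta>0$ gives $\|x_t\|\to\infty$ almost surely.

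(ii) *(Varying the rate succeeds.)* If $\sigma<\sigma_c$, there is $s<\alpha$ such that, for every $\kappa$, the steps of Proposition 3(i) converge at rate at least $c_0\kappa^{-s}$.

(iii) *(Every schedule fails.)* If $\sigma>\sigma_c$, there are a quadratic and an initial point on which every predictable rule has $\inf_t\|x_t\|>0$ almost surely. On the event $\sum_t\eta_t=\infty$, we have $\|x_t\|\to\infty$ almost surely.

*Proof.* We use (11). If $\alpha\le\frac12$, then $\cos\pi s>0$ on $(0,\alpha)$, so $\sigma_c=0$. If $\alpha>\frac12$, fix $s\in(\frac12,\alpha)$. Since $Q_\sigma(s)\to0$ as $\sigma\to0$, we get $\sigma_c>0$.

For $\sigma\ge2$ and $\frac12\le s<\alpha$, subadditivity of $x\mapsto x^s$ gives
$$1-Q_\sigma(s)\le\frac{(2/\sigma)^{1/2}}{\mathbb P(Z\ge1)} .$$
Since $\cos\pi s\ge\cos\pi\alpha>-1$, it follows that $\sigma_c<\infty$.

Strict monotonicity of $Q_\sigma$ in $\sigma$ shows that $m$ takes a negative value when $\sigma<\sigma_c$, and is positive throughout $(0,\alpha)$ when $\sigma>\sigma_c$. Part (ii) now follows from Proposition 3(i).

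(i) By Lemma 3(b) and (d), $\phi$ is positive outside some interval $[u_1,u_2]\subset(0,\infty)$. If $\kappa>u_2/u_1$, at least one of $\phi(\eta)$ and $\phi(\eta/\kappa)$ is positive. For that coordinate, $\log|x_{t,i}|$ is a random walk with positive drift.

(iii) Take $\nu$ from Lemma 4(ii). For $\eta$ outside a compact interval $I\subset(0,\infty)$, Lemma 3 gives $\phi(\eta\lambda)\ge c_1\min\{1,\eta^\alpha\}$ for all $\lambda\in[1/\kappa_0,1]$, with $c_1>0$. On $I$, the integral $\int\phi(\eta\lambda)\,d\nu$ has a positive minimum, and it stays positive after rounding $\nu$ to a fine finite grid. Decreasing $c_1$ if necessary, we obtain
$$\sum_iw_i\,\phi(\eta\lambda_i)\ge c_1\min\{1,\eta^\alpha\}\qquad\text{for all }\eta\ge0 .$$

Start at $x_0=\mathbf 1$, define $G_t$ by (10), and put $S_t=\sum_{k<t}\min\{1,\eta_k^\alpha\}$. Then $G_t\ge c_1S_t+X_t$, where $X_t$ is a martingale with $\langle X\rangle_t\le CS_t$ by Lemma 3(c). By the strong law, $G_t$ is bounded below if $S_\infty<\infty$ and tends to infinity otherwise. Finally, $\sum_t\eta_t=\infty$ implies $S_\infty=\infty$. ∎

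**Remark 6 (The comparison with signSGD reverses).** Let $Z$ be Student-$t$ with at most $\frac12$ degrees of freedom. Part (iii) then applies at every $\sigma>0$, although $p>\frac12$. On the same quadratic, signSGD satisfies
$$\mathbb E[x_{t+1,i}^2\mid x_t]\le x_{t,i}^2-2(2p-1)\eta_t|x_{t,i}|+\eta_t^2 .$$
With $\eta_t=1/(t+1)$, supermartingale convergence gives $x_t\to0$ almost surely. Here cooldown is enough for signSGD, while SGD fails under every schedule.

**Table 1.** Order of the number of steps per constant-factor reduction of the error, for large $\kappa$.

| Criterion and noise | Best constant rate | Best schedule |
|---|---|---|
| Mean loss, unit variance | $(1+\sigma^2)\kappa$ | $(1+\sigma^2)\kappa^{1/\beta}$ |
| Typical run, $p=1$ | $\kappa$ | $\kappa^{1/2}$ |
| Typical run, Cauchy | $\kappa$ | $\kappa^{1/(2p)}$ |
| Tail index $\alpha\in(\frac12,1)$, $\sigma<\sigma_c$ | diverges | $O(\kappa^s)$ for some $s<\alpha$ |
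| Tail index $\alpha<1$, $\sigma>\sigma_c$ | diverges | none converges |

## 7 Scope and What This Does Not Settle

**The noise acts coordinatewise.** The lower bounds apply to any larger problem class containing our instances. The upper bounds use the fact that noise does not transfer error between coordinates. We do not determine the optimal exponent for arbitrary noise covariances or nonseparable objectives.

**The guarantees are worst-case.** The constants are not optimized, and we report no experiments. The schedule in Proposition 1 is an extremal construction whose first steps far exceed the usual stability limit. The boundary case $\sigma=\sigma_c$ remains open.

**What changes in the earlier picture.** The one-coordinate optimality result of Singh et al. stands, as does the absence of a noise floor for SGD at finite variance. Optimality of the constant rate does not extend to anisotropic problems once general schedules are allowed. Remark 1 explains why linear WSD sweeps could not reveal the difference in exponent.

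## 8 Related Work

Chebyshev step sizes go back to Young (1953). Kalousek (2017) studies their randomized form on quadratics, and Altschuler and Parrilo (2024) extend it to separable convex objectives and discuss inexact gradients. That last paper is the closest in method. We take from it the view of the problem as a game between a step-size law and a curvature law, and the martingale passage to separable functions. When $W$ is confined to a compact subinterval of $(0,\infty)$, the upper bound in Corollary 2(i) already follows from their argument by enlarging the spectrum. The Beta law in Lemma 2 becomes their arcsine law at $\sigma=0$.

Agarwal et al. (2021) study the stability of Chebyshev steps under additive perturbations. Bai et al. (2025) and Bai and Zhou (2026) design long-step schedules for stochastic gradients. Grimmer and Shen (2026) give an exact analysis of bounded steps under bounded variance. The preprint *The Sample Cost of Long Gradient Steps* raises state-dependent noise as an open case for its guarantees. Vernimmen and Glineur (2025) treat constant steps under deterministic relative errors. Under multiplicative noise, Schmidt and Le Roux (2013) prove geometric convergence at a constant rate, and Vaswani et al. (2019) and Gupta et al. (2024) obtain acceleration through momentum. To our knowledge, none of these works determines the optimal schedule exponent under multiplicative noise or the threshold in Proposition 4.

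The exponents have relatives in classical analysis. Halász showed that the Markov factor of degree-$n$ polynomials with no zeros in a diamond of opening angle $a\pi$ has order $n^{2-a}$ (see Erdélyi's survey). The zeros of $P$ lie on two rays with opening angle $2\theta$, so $\beta$ is the same corner exponent. Our setting also requires schedules whose zeros lie exactly on those rays, and the sharp factor $1+\sigma^2$. Lemma 1 is the integral behind the Wiman–Valiron $\cos\pi\rho$ theorem (Boas, 1954), and $m(\rho)=0$ is a version of that balance averaged over the noise.

## 9 Conclusion

Multiplicative noise removes the noise floor of SGD, but a schedule is still needed to serve different curvatures with one rate. For the mean loss, the best schedule replaces $\kappa$ by $\kappa^{1/\beta}$, with $\beta=2-\frac2\pi\arctan\sigma$. For typical runs, the exponent is set by the balance between correctly and wrongly signed gradients. Below tail index $1$, that balance decides whether any schedule converges, and at index $\frac12$ or below, none does on a suitable quadratic.

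# Technical Appendix

## A. One-Step Estimates (Lemma 3)

By (7), for each $a\in(0,\alpha]$ the density of $uW$ at $v$ is at most $Cu^a|v|^{-1-a}$. The integral $\int_{\mathbb R}\big|\log|1-v|\big|\,|v|^{-1-a}dv$ is finite for $0<a<1$, which proves (a). The same density bound with $a=\alpha$ gives $\mathbb E\log^2|1-uW|\le Cu^\alpha$.

Next write
$$\log|1-uW|=\log u+\log|u^{-1}-W| .$$
By (7), $\mathbb E\log^2|w-W|$ is bounded for $w$ in compact sets. This bounds the variance for $u\ge1$ and completes (c).

The same bound gives uniform integrability, so $w\mapsto\mathbb E\log|w-W|$ is continuous. Hence $\Phi$ is continuous, and $\Phi(y)-y\to\mathbb E\log|W|$ as $y\to\infty$. By (a), $\Phi(y)\to0$ as $y\to-\infty$. These facts imply (b).

For (d), let $q_\infty=\lim_{|z|\to\infty}|z|^{1+\alpha}q(z)$. Dominated convergence and Lemma 1 give
$$\lim_{u\downarrow0}\frac{\phi(u)}{u^\alpha}=q_\infty\sigma^\alpha\int_{\mathbb R}\frac{\log|1-v|}{|v|^{1+\alpha}}\,dv=q_\infty\sigma^\alpha\,\frac{\pi(1+\cos\pi\alpha)}{\alpha\sin\pi\alpha}>0.\qquad∎$$

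## B. Hard Spectra for General Noise (Lemma 4)

We work in the logarithm $\ell$ of the curvature. By (8), $M(\tau)=\int_{\mathbb R}\Phi(y)e^{-\tau y}dy$. A weight $e^{-\tau\ell}$ therefore integrates every translate of $\Phi$ to a positive number whenever $M(\tau)>0$. To obtain a compactly supported weight, we vary the exponent slowly and then truncate.

**Setup.** Assume the hypotheses of Proposition 3(ii). Fix $a\in(s,\alpha)$, and fix $y_1>0$ with $\Phi\ge1$ on $[y_1,\infty)$. Lemma 3 gives $|\Phi(y)|\le C\min\{e^{ay},1+|y|\}$.

Choose $s_0\in(0,s)$ so small that
$$\int_{y_1}^\infty e^{-s_0y}dy>\int_{\mathbb R}\Phi_-(y)\,e^{-s_0y}dy,\tag{12}$$
where $\Phi_-$ is the negative part of $\Phi$. This is possible because, as $s_0\downarrow0$, the left side diverges and the right side stays bounded.

The hypotheses on $m$ give $c_1>0$ such that $M(\tau)\ge c_1(s-\tau)$ on $[s_0,s]$.

**A slowly varying exponent.** For $0<\delta\le\frac12\min\{s_0,a-s\}$, define
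$$D(\ell)=(s-s_0)e^{-\delta\ell_+},\qquad V(\ell)=\int_0^\ell(s-D),\qquad J(k)=\int_{\mathbb R}\Phi(\ell-k)\,e^{-V(\ell)}d\ell .$$
Then $V'$ is nondecreasing with values in $[s_0,s)$. Also $V(\ell)=s_0\ell$ for $\ell\le0$, and $s\ell-1/\delta\le V(\ell)\le s\ell$ for $\ell\ge0$.

Since $\log D$ is $\delta$-Lipschitz,
$$|V(k+y)-V(k)-V'(k)y|\le\delta D(k)\,y^2e^{\delta|y|}.$$
Both $V(k+y)-V(k)$ and $V'(k)y$ lie between $s_0y$ and $sy$. The mean value theorem therefore gives
$$\big|e^{V(k)}J(k)-M(V'(k))\big|\le\delta D(k)\int_{\mathbb R}|\Phi(y)|\,y^2e^{\delta|y|}\max\{e^{-s_0y},e^{-sy}\}\,dy .$$
The last integral is bounded uniformly in the permitted $\delta$, while $M(V'(k))\ge c_1D(k)$. Fixing $\delta$ small enough, we obtain
$$J(k)\ge\tfrac12M(V'(k))\,e^{-V(k)}>0\qquad\text{for all }k\in\mathbb R.\tag{13}$$

**Truncation at small curvatures.** Let $J_{L,R}(k)$ be the integral defining $J(k)$, restricted to $\ell\in[-L,R]$. We claim that for all large $L$,
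$$J_{L,R}(k)>0\qquad\text{for }k\le-L/2\text{ and }0\le R\le\infty,\tag{14}$$
$$J_{L,\infty}(k)\ge\tfrac12J(k)\qquad\text{for }k\ge-L/2.\tag{15}$$

For (14), take $L$ so large that (12) holds with upper limit $L/2$ on the left. If $-L-k\ge y_1$, the integrand is positive. Otherwise the range of $y=\ell-k$ contains $[y_1,L/2]$. For $y\le L/2$ the weight equals $e^{-s_0k}e^{-s_0y}$, and for larger $y$ the integrand is positive. The truncated form of (12) then gives (14).

For (15), the removed part is at most $Ce^{-ak-(a-s_0)L}$ in absolute value. By (13), there is $c_2>0$ such that $J(k)\ge c_2e^{-s_0k}$ for $k\le0$, and $J(k)\ge c_2e^{-(s+\delta)k}\ge c_2e^{-ak}$ for $k\ge0$. For $k\ge-L/2$, the ratio of the removed part to $J(k)$ is thus $O(e^{-(a-s_0)L/2})$.

Fix $L\ge1$ satisfying both claims. Then $J_{L,\infty}>0$ everywhere.

**Proof of part (i).** If $\kappa<e^L$, a point mass at $1$ suffices, because $\phi$ is bounded below. Otherwise put $R=\log\kappa-L\ge0$. By Lemma 3(b) and the lower bound on $V$, there are constants $C_1,C_2$, independent of $R$ and $k$, with
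$$\int_R^\infty\Phi(\ell-k)\,e^{-V(\ell)}d\ell\le C_1e^{-sR}\big(1+(R-k)_+\big)\le C_1e^{-sR}\big(\Phi(R-k)+C_2\big).$$

Take the density $e^{-V}$ on $[-L,R]$ and add an atom of mass $C_1e^{-sR}$ at $R$. This measure has mass at least $L$. Since $J_{L,\infty}>0$, it integrates $\Phi(\cdot-k)$ to at least $-C_1C_2e^{-sR}$ for every $k$. Normalize it, and substitute $\lambda=e^{\ell-R}$ and $\eta=e^{R-k}$. As $e^{-sR}=e^{sL}\kappa^{-s}$, part (i) follows.

**Proof of part (ii).** By Lemma 3(d), we may enlarge $y_1$ so that $\Phi(y)\ge c_3e^{\alpha y}$ for $y\le-y_1$, with $c_3>0$. Put $A=\int_{-y_1}^{y_1}\Phi_-(y)e^{|y|}dy$. Choose $s_1\in(0,\alpha)$ so close to $\alpha$ that
$$c_3\int_{-\infty}^{-y_1}e^{(\alpha-s_1)y}dy>A .$$

Run the construction above with some $s\in(s_1,\alpha)$. Now $M\ge c_4>0$ on $[s_0,s]$, so (13) and (15) give $J_{L,\infty}(k)\ge\frac14c_4e^{-V(k)}$ for $k\ge-L/2$. Choose $H>y_1$ such that
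$$\int_H^\infty\Phi(y)e^{-s_0y}dy<\frac{c_4}4\qquad\text{and}\qquad c_3\int_{-H}^{-y_1}e^{(\alpha-s_1)y}dy>A .$$
Then choose $R\ge2H$ with $V'(R-2H)\ge s_1$. We check that $J_{L,R}(k)>0$ for every $k$.

- For $k\le-L/2$, this is (14).
- For $-L/2\le k\le R-H$, truncating at $R$ removes less than $\frac14c_4e^{-V(k)}$.
- For $R-H\le k\le R+y_1$, the range of $y=\ell-k$ contains $[-H,-y_1]$, where the weight is at least $e^{-V(k)}e^{-s_1y}$. That interval contributes more than $Ae^{-V(k)}$. The negative part of $\Phi$ subtracts at most $Ae^{-V(k)}$.
- For $k\ge R+y_1$, the integrand is positive.

Normalize the density $e^{-V}$ on $[-L,R]$ and substitute as in part (i), with $\kappa_0=e^{L+R}$. ∎
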